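\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\allowdisplaybreaks[4]

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}

\begin{document}

\title{Memoryless Local Feedback for Optimal Power Flow: Approximation Power and Its Price in Meter Resolution}
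\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned local controllers aim to reproduce the solution of optimal power flow (OPF) when each bus sees only its own voltage and load. We ask whether an accurate local policy exists at all, on a known radial feeder whose buses are all controllable. First, continuous policies with a unique equilibrium have an error floor, regardless of neural network size, once the optimal action of some bus is robustly ambiguous given its local data. Second, locality does not cause this floor. Under the nonlinear AC model with nonzero voltage sensitivities, discontinuous memoryless policies with sufficiently fine meters reach any accuracy and settle in two steps. Our main result prices this accuracy in the voltage meter resolution $\eta$, for the linearized model with strongly convex costs and strict feasibility. If limits bind only at feeder ends and the end resistances are generic, the best equilibrium error is $\eta^{1/(k+1)+o(1)}$ with an explicit $k\leqslant 3$, for any number of buses and binding limits. If $b$ limits bind, all on one unbranched lateral, it is $\eta^{1/(b+1)+o(1)}$. The lower bounds assume that these limits bind together at a nondegenerate load and satisfy a spacing condition. The policies write prices into the low-order digits of the voltages by interference alignment. They establish fundamental limits and are not proposed for deployment.
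\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ptimal} power flow (OPF) couples the devices of a feeder through the voltage limits. The best action of one inverter therefore depends on loads that it cannot observe. Real-time algorithms resolve this dependence by exchanging measurements and multipliers \cite{pursuit}, but many distribution networks lack the necessary communication. It is natural to ask how close to the optimum a feeder can get when every device applies a fixed function of its own measurements.

A large literature learns such functions from data. Reference \cite{dobbe} regresses OPF solutions on local loads, \cite{karagiannopoulos} fits local voltage curves, and \cite{yuan} constrains the learned curves so that the equilibrium is unique and stable. Liang, Huang, and Zhao \cite{liang}, whose work is our starting point, give both the local voltage and the local load to a policy built on a deep neural network (DNN). They prove a tracking bound under the hypothesis that one local policy is uniformly $\epsilon$-close to the policies that are optimal at the individual time instants. This hypothesis is motivated by the universal approximation property of DNNs. That property, however, concerns functions of the network's inputs, and the OPF solution is generally not a function of local data. How small the error can be made is thus left open.

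Known performance limits concern particular controller classes. Local Volt/Var rules solve a surrogate optimization problem \cite{zhou,zhu}. A large class of them has infeasible equilibria even when a feasible point exists \cite{bolognani}. Controllers that keep only the diagonal of the sensitivity matrix settle at Nash equilibria, whose suboptimality is bounded in \cite{wang}. The closest earlier limit for learned policies is the rate-distortion bound of \cite{dobbe}. It applies to exogenous measurements. It does not cover voltage feedback, where the information available to one bus is shaped by the policies of the others.

That actions can carry information is classical. It underlies Witsenhausen's example \cite{witsenhausen}, the quantizing strategies of \cite{mitter}, and the encoding of data in the low-order digits of a control signal \cite{sandell}. Mount and Reiter \cite{mount} impose continuity to exclude such encodings from economic mechanisms. In power systems, ``power talk'' sends messages by modulating converter settings over time slots \cite{powertalk}. Our setting has no slots and no memory. A single steady voltage reading must tell each bus what to do, while all buses act on it at once.

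\textit{Contributions:} We study a known radial feeder in which every bus is controllable and measures its own load. The contributions are four-fold:
\begin{itemize}
\item We prove an error floor for continuous policies with a unique equilibrium, and for policies of bounded gain, when some bus is ambiguous (Theorem~\ref{thm:floor}). It covers the policies admitted in \cite{liang}, for any DNN size.
\item For the linearized, strictly feasible problem with generic leaf resistances, we construct globally convergent memoryless policies with error $\eta^{1/(k+1)-o(1)}$ at meter resolution $\eta$ (Theorem~\ref{thm:upper}). Here $k$ is an explicit rank, and $k\leqslant3$ if limits bind only at leaves.
\item We prove a converse for the equilibria of all local policies, under nondegeneracy and spacing conditions (Theorem~\ref{thm:lower}). It yields the exact exponent when the limits that can bind do so together and lie either at leaves or on one lateral (Theorem~\ref{thm:exact}). This is our main result.
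\item For the nonlinear model with nonzero sensitivities and sufficiently fine meters, we show that memoryless local feedback is a universal approximator (Theorem~\ref{thm:ac}).
\end{itemize}

\textit{Outline:} Section~\ref{sec:model} formulates the problem. Section~\ref{sec:floor} gives the error floor. Section~\ref{sec:rate} relates accuracy to meter resolution. Section~\ref{sec:ac} treats the nonlinear model. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Model and Problem Formulation}
\label{sec:model}

Consider a tree with root $0$ and other buses $\cN=\{1,\dots,N\}$. The root has one child; otherwise the problem splits into independent feeders. Bus $j$ is joined to its parent $j^-$ by a line with resistance $r_j>0$ and reactance $\chi_j>0$. A \emph{leaf} is a bus without children, and its $r_j$ is a \emph{leaf resistance}.

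Bus $i$ has a controllable injection $x_i=(p_i,q_i)$ in a compact box $\cY_i$ with nonempty interior. It also has an uncontrollable injection $d_i\in\RR^2$, which we call its load. Let $\cY=\prod_i\cY_i$. The load vector $\bd$ ranges over a compact set $\cD\subset\RR^{2N}$, and $\bs=\bx+\bd$ is the net injection. Superscripts $p$ and $q$ mark active and reactive parts. Norms are Euclidean unless stated otherwise.

The squared voltage magnitudes obey the branch flow model \cite{baran}:
\begin{subequations}\label{eq:ac}
\begin{align}
P_j&=-s_j^p+\textstyle\sum_{l:\,l^-=j}P_l+r_jI_j,\\
Q_j&=-s_j^q+\textstyle\sum_{l:\,l^-=j}Q_l+\chi_jI_j,\\
v_j&=v_{j^-}-2(r_jP_j+\chi_jQ_j)+(r_j^2+\chi_j^2)I_j,\\
I_jv_{j^-}&=P_j^2+Q_j^2,
\end{align}
\end{subequations}
with $v_0$ fixed. When using \eqref{eq:ac}, we assume that its operating solution is a $C^1$ map $\bv(\bs)$ on a neighborhood of $\cY+\cD$. Dropping the squared currents $I_j$ gives the linearized model
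\begin{equation}\label{eq:lin}
\bv(\bs)=v_0\boldsymbol{1}+\cA\bs=v_0\boldsymbol{1}+R\bs^p+X\bs^q.
\end{equation}
Here $R_{ij}>0$ and $X_{ij}>0$ are twice the resistance and reactance of the common part of the paths from $i$ and $j$ to the root. The matrices $R^{-1}$ and $X^{-1}$ are the Laplacians of the tree with line weights $1/(2r_j)$ and $1/(2\chi_j)$, with the root deleted. Let $\Lambda$ bound all $\|\nabla v_i\|$ on $\cY+\cD$. For \eqref{eq:lin} we take $\Lambda=\|\cA\|_2$.

With limits $\vl<\vu$, the OPF problem is
\begin{equation}\label{eq:opf}
\min_{\bx\in\cY}\ f(\bx)=\sum_{i\in\cN}f_i(x_i)\quad\text{s.t. }\ \vl\leqslant v_i(\bx+\bd)\leqslant\vu,\ \forall i.
\end{equation}

\begin{assumption}\label{ass:cost}
Each $f_i$ is $m$-strongly convex and $\xi$-smooth on $\cY_i$, and \eqref{eq:opf} is feasible for all $\bd\in\cD$.
\end{assumption}

Assumption~\ref{ass:cost} is in force throughout. Let $\bx^*(\bd)$ be the optimizer, or a fixed choice of global optimizer in the nonlinear case. Let $\bv^*(\bd)$ be its voltage. Note that a point within $\epsilon$ of $\bx^*(\bd)$ violates no limit by more than $\Lambda\epsilon$.

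A \emph{local policy} is any family of maps $\phi_i:\RR\times\RR^2\to\cY_i$. It may be designed with full knowledge of the feeder, the costs, and $\cD$. A meter of resolution $\eta>0$ may return any \emph{reading} $y_i\in\eta\ZZ$ with $|y_i-v_i|\leqslant\eta$. For $\eta=0$ it returns $v_i$. The memoryless closed loop is
\begin{equation}\label{eq:loop}
x_i^{t}=\phi_i(y_i^{t-1},d_i^t),\qquad t\geqslant1,
\end{equation}
where $y_i^0$ is arbitrary and $y_i^t$ is a reading of $v_i(\bx^t+\bd^t)$. An \emph{equilibrium} for $\bd$ is a point $\bx$ with $x_i=\phi_i(y_i,d_i)$ for some readings $y_i$ of $v_i(\bx+\bd)$. Our goal is to determine
\begin{equation}\label{eq:epsstar}
\epsilon^*(\eta)=\inf_{\phi}\ \sup_{\bd\in\cD}\ \sup_{\bx\text{ equilibrium}}\|\bx-\bx^*(\bd)\|,
\end{equation}
where $\phi$ ranges over the policies that have an equilibrium for every load in $\cD$.

The update of \cite{liang} is $x_i\leftarrow[x_i-\alpha(\nabla f_i(x_i)+u_i(y_i,d_i))]_{\cY_i}$, with a learnable $u_i$. Its equilibria are those of the policy
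\begin{equation}\label{eq:source}
\phi_i(y,d)=\arg\min_{x\in\cY_i}\ f_i(x)+u_i(y,d)^\top x,
\end{equation}
and every policy has this form with $u_i=-\nabla f_i\circ\phi_i$. For the cost $f_i=\|x_i\|^2$ used there and $\alpha=1/2$, the update itself is memoryless. Reference \cite{liang} samples the voltage after the load has changed. Our constructions use only the bound $|y_i-v_i|\leqslant\eta$, so they apply to that timing when $\eta$ includes the voltage change caused by one step of load drift.

Under \eqref{eq:lin}, a signed multiplier vector $\bmu\in\RR^N$ defines local \emph{prices} and responses
\begin{equation}\label{eq:price}
\begin{aligned}
\pi_i(\bmu)&=\big((R\bmu)_i,(X\bmu)_i\big),\\
x_i(\bmu)&=\arg\min_{x\in\cY_i}\ f_i(x)-\pi_i(\bmu)^\top x .
\end{aligned}
\end{equation}
The KKT conditions say that a feasible $\bx$ is optimal if and only if $\bx=\bx(\bmu)$ for some $\bmu$ with
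\begin{equation}\label{eq:kkt}
\mu_i>0\Rightarrow v_i=\vl,\qquad \mu_i<0\Rightarrow v_i=\vu .
\end{equation}

\begin{definition}
Under \eqref{eq:lin}, an interior point $\bd^\circ$ of $\cD$ is a \emph{regular load} if $\bx^*(\bd^\circ)$ is interior to $\cY$, the set $\cB^\circ$ of buses at a voltage limit is nonempty, and the multiplier $\mu^\circ_i$ is nonzero for all $i\in\cB^\circ$.
\end{definition}

\section{An Error Floor for Continuous Policies}
\label{sec:floor}

We begin with exact meters, as in \cite{liang}. The obstacle to approximation is that two loads may look the same at a bus and still require different actions from it.

\begin{definition}\label{def:amb}
Let $w,\Delta>0$. Bus $i$ is \emph{$(w,\Delta)$-ambiguous} if there are continuous paths $\bd_{(0)},\bd_{(1)}:[-w,w]\to\cD$ and a number $\hat v$ with the following properties. The load $d_i$ has one common value on both paths. Moreover, for all $a,a'\in[-w,w]$,
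\begin{gather*}
v_i^*(\bd_{(0)}(a))=v_i^*(\bd_{(1)}(a))=\hat v+a,\\
\|x_i^*(\bd_{(0)}(a))-x_i^*(\bd_{(1)}(a'))\|\geqslant\Delta .
\end{gather*}
\end{definition}

The next lemma, proved in Appendix~\ref{app:lower}, shows that ambiguity is common.

\begin{lemma}\label{lem:amb}
Under \eqref{eq:lin}, let $\bd^\circ$ be regular. Every bus $i$ with $i,i^-\in\cN\setminus\cB^\circ$ is $(w,\Delta)$-ambiguous for some $w,\Delta>0$.
\end{lemma}

\begin{theorem}\label{thm:floor}
Consider either power flow model with $\eta=0$, and let bus $i$ be $(w,\Delta)$-ambiguous. Suppose a policy has, for each $\bd\in\cD$, an equilibrium $\bx^\dagger(\bd)$ within $\epsilon$ of $\bx^*(\bd)$.

(a) If the policy is continuous and its equilibria are unique, then $\epsilon\geqslant\min\{w/\Lambda,\Delta/2\}$.

(b) If $\phi_i$ is $L$-Lipschitz in the voltage, then $\epsilon\geqslant\Delta/(2+2L\Lambda)$.

(c) Under \eqref{eq:lin}, if the policy is \eqref{eq:source} and $u_i$ is Lipschitz in the voltage with constant below $(1-\sqrt{1-2\alpha m+\alpha^2\xi^2})/(\alpha\|\cA\|_2)$, as required in \cite[Thm.~1]{liang}, then $\epsilon\geqslant\Delta/4$.
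\end{theorem}

\begin{IEEEproof}
The equilibrium voltage at bus $i$ is within $\Lambda\epsilon$ of $v_i^*$.

(a) The map $\bx^\dagger$ has a closed graph and takes values in a compact set, so it is continuous. Suppose $\epsilon<w/\Lambda$. On each path, the equilibrium voltage at bus $i$ starts below $\hat v$ and ends above it, so it equals $\hat v$ somewhere. At these two loads $\phi_i$ has the same arguments. Hence $\Delta\leqslant2\epsilon$.

(b) At $a=0$ the two equilibrium voltages differ by at most $2\Lambda\epsilon$. Hence $\Delta\leqslant2\epsilon+2L\Lambda\epsilon$.

(c) Since $\xi\geqslant m$, the square root is at least $1-\alpha m$. The Lipschitz constant of $u_i$ is therefore below $m/\Lambda$. The minimizer in \eqref{eq:source} is $(1/m)$-Lipschitz in $u_i$, so (b) applies with $L\Lambda<1$.
\end{IEEEproof}

Thus a larger DNN cannot remove the steady-state error in \cite{liang}. It is tempting to conclude that ambiguity defeats every local policy. However, the other buses can alter the voltage at bus $i$ slightly at almost no cost, and a discontinuous policy can respond to that alteration. The next section determines how much this is worth.

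\section{Accuracy versus Meter Resolution}
\label{sec:rate}

This section uses the linearized model \eqref{eq:lin}.

\begin{assumption}\label{ass:slater}
There is $\zeta>0$ such that every $\bd\in\cD$ admits $\bar{\bx}\in\cY$ with $\vl+\zeta\leqslant v_i(\bar{\bx}+\bd)\leqslant\vu-\zeta$ for all $i$.
\end{assumption}

Call bus $i$ \emph{critical} if $v_i^*(\bd)\in\{\vl,\vu\}$ for some $\bd\in\cD$. Let $\cB$ be the set of critical buses. We assume $\cB\neq\emptyset$, since otherwise $\bx^*$ is constant. Let $\cB_1$ be the set of critical leaves and $\cB_0=\cB\setminus\cB_1$. Vectors in $\RR^{\cB}$ are extended by zero. Define
\begin{equation}\label{eq:k}
k=\max_{i\in\cN}\ \operatorname{rank}\Big[\RR^{\cB}\ni\bmu\mapsto\big(\pi_i(\bmu),\mu_i,(\mu_a)_{a\in\cB_0}\big)\Big].
\end{equation}
Then $1\leqslant k\leqslant|\cB_0|+\min\{|\cB_1|,3\}$.

To reach accuracy $h$, think of a voltage as a number in base $1/h$. Its leading digit is dictated by the OPF solution. We use $k$ further digits to deliver the data in \eqref{eq:k}, which calls for $\eta\approx h^{k+1}$.

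\subsection{Aligned Grids}

The further digits must first be cleared. If all entries of $\cA$ are integers, each bus can round its net injection to $h\ZZ$, and every $v_i-v_0$ then lies in $h\ZZ$. For real impedances this fails, because the rounded injections can produce on the order of $h^{-2N}$ voltage values at a single bus. The following lemma repairs the grid for every set of coefficients.

\begin{lemma}\label{lem:grid}
Let $G\subset\RR$ be finite, let $n,M$ be positive integers, and let $\delta\in(0,1)$. For every sufficiently small $h>0$ there are numbers $\sigma_\nu$, indexed by the integers $|\nu|\leqslant M/h$, with
\[
\sigma_0=0,\qquad|\sigma_\nu-\nu h|\leqslant h/4,
\]
such that every sum $\sum_{j=1}^ng_j\sigma_{\nu_j}$ with $g_j\in G$ is either zero or at least $h^{1+\delta}$ in modulus.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:grid}.
\end{IEEEproof}

We call $\{\sigma_\nu\}$ a grid \emph{aligned} to $G$. The proof borrows the monomial constellations of real interference alignment \cite{motahari} and of its use in compute-and-forward \cite{nazer,niesen}. It combines them with a covering by random translates \cite{rogers}. The randomization makes the constellation dense and avoids any Diophantine condition on $G$.

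\subsection{Policy Design and Tracking Performance}

Fix a rational $\delta\in(0,1)$. Let $h$ be a small power of $1/2$, and put $\omega=h^{1+\delta}$. Fix an integer $M$ such that $M-1$ exceeds both $2(\max_{\cY}f-\min_{\cY}f)/\zeta$ and the modulus of every coordinate of every point of $\cY+\cD$. Let $\tilde R$ be $R$ with $2r_a$ subtracted from $R_{aa}$ for each leaf $a$, so that $\tilde R$ involves no leaf resistance. Apply Lemma~\ref{lem:grid} twice with $n=4N$ to obtain:
\begin{itemize}
\item an \emph{injection grid}, aligned to $\{\pm R_{ij},\pm X_{ij}\}$;
\item a \emph{multiplier grid}, aligned to $\{0,\pm1,\pm\tilde R_{ij},\pm X_{ij}\}$ and chosen independently of the leaf resistances.
\end{itemize}
Given weights $\beta_0$ and $\beta_a$, $a\in\cB_0$, in $[1,2]$, put
\[
w_a(\mu_a)=\begin{cases}(\mu_a,\ \beta_0\mu_a),&a\in\cB_1,\\(\beta_a\mu_a,\ 0),&a\in\cB_0,\\(0,0),&a\notin\cB.\end{cases}
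\]
A \emph{codeword} is a pair $(\bc,\bmu)\in\RR^{2N}\times\RR^{\cB}$ with entries in the injection grid and the multiplier grid, respectively. Its net injection is
\begin{equation}\label{eq:code}
\bs=\bc+\theta\,\bw(\bmu).
\end{equation}
Here $\theta$ is a small constant multiple of $\omega$, chosen so that $\|\theta\bw\|_\infty\leqslant h$ and $\|\theta\cA\bw\|_\infty\leqslant\omega/4$ for all codewords. The network itself performs the multiplications by $R$ and $X$ that turn multipliers into prices.

\begin{lemma}\label{lem:decode}
Fix the tree and all impedances except the leaf resistances. For almost every value of the leaf resistances, and all $\cB$, $M$, and $\delta$ as above, there are weights $\beta$ and a constant $c>0$ with the following property for all small $h$. If two codewords differ in $(\pi_i(\bmu),\mu_i)$, their voltages at bus $i$ differ by at least $c\,h^{k+1+(k+2)\delta}$.
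\end{lemma}

The proof is in Appendix~\ref{app:upper}. When $2\eta$ is below this gap, a reading of a codeword's voltage determines $(\pi_i,\mu_i)$. In particular, a critical bus needs no memory, because it reads its own multiplier back from the grid.

Let $v^+(\mu)=\vl$ for $\mu\geqslant0$ and $v^+(\mu)=\vu$ otherwise. Let $v^-(\mu)=\vl$ for $\mu>0$ and $v^-(\mu)=\vu$ otherwise. Let $\tau$ be a constant multiple of $h$, specified in Appendix~\ref{app:upper}. The value $\phi_i(y,d_i)$ is computed as follows.

\textit{P1).} Find a codeword whose voltage at bus $i$ is within $\eta$ of $y$, and take its $(\pi_i,\mu_i)$. If there is none, take zeros.

\textit{P2).} If $i\in\cB$ and $y<v^+(\mu_i)-\tau$, let $\mu_i'$ be the next grid point above $\mu_i$. If $i\in\cB$ and $y>v^-(\mu_i)+\tau$, let it be the next grid point below. In all other cases, or if that grid point does not exist, let $\mu_i'=\mu_i$.

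\textit{P3).} Compute the response \eqref{eq:price} to $\pi_i$. Project it onto the box $\cY_i$ shrunk by $2h$ on each side, and add $d_i$. Round each coordinate to the nearest $\nu h$, and replace $\nu h$ by the point $\sigma_\nu$ of the injection grid. Call the result $c_i$, and output $c_i+\theta w_i(\mu_i')-d_i$.

The output lies in $\cY_i$ and is within $O(h)$ of the response.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:slater} hold, and let the leaf resistances lie outside the null set of Lemma~\ref{lem:decode}. Fix $0<\lambda<1/(k+1)$. There is a constant $C$ such that, for all small $\eta>0$, some local policy has the following properties with $\epsilon=\eta^\lambda$.

(a) Along every trajectory of \eqref{eq:loop} with loads in $\cD$, and for every $T$, the bound $\|\bx^{t+1}-\bx^*(\bd^t)\|\leqslant\epsilon$ fails for at most
\[
C\epsilon^{-2}\Big(1+\sum_{t=1}^{T}\|\bd^{t+1}-\bd^t\|\Big)
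\]
of the steps $t\in\{1,\dots,T\}$.

(b) For a constant load $\bd\in\cD$, every trajectory reaches an equilibrium in finitely many steps and stays there. Every equilibrium is within $\epsilon$ of $\bx^*(\bd)$.

With $|\cB|$ in place of $k$, the same holds for all impedances.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Converse and Exact Exponent}

A bus needs only two prices, so one might hope that two digits for them always suffice. The converse shows otherwise. On an unbranched part of the feeder, the leaf voltage and the loads determine an equilibrium by a backward sweep. All the information that the buses there need about upstream loads must therefore be contained in that one voltage.

A \emph{lateral} is a set $\cL=\{j_0,\dots,j_{T-1}\}\subset\cN$ in which $j_0$ is a leaf, $j_{u+1}=j_u^-$, and each of $j_1,\dots,j_{T-1}$ has exactly one child. A single leaf is a lateral. The lateral is \emph{spaced} at a regular load if the parent of $j_0$ and the grandparent of every bus of $\cL\cap\cB^\circ$ exist and belong to $\cN\setminus\cB^\circ$. Define
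\[
k_{\cL}=\operatorname{rank}\Big[\RR^{\cB^\circ}\ni\bmu\mapsto\big(\pi_{j_0}(\bmu),\mu_{j_0},\dots,\mu_{j_{T-1}}\big)\Big].
\]

\begin{theorem}\label{thm:lower}
Let $\cL$ be a spaced lateral at a regular load. There is $c>0$ such that, for every $\eta\in(0,1]$ and every local policy, some $\bd\in\cD$ has no equilibrium within $c\,\eta^{1/(k_{\cL}+1)}$ of $\bx^*(\bd)$. If the costs are quadratic, the set of such loads has outer Lebesgue measure at least $c$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The theorem lets the policy select its best equilibrium and its most favorable readings. It therefore does not depend on the dynamics used to reach an equilibrium. Its last statement shows that the difficult loads cannot be confined to a set of vanishing volume.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:slater} hold, and suppose some regular load has $\cB^\circ=\cB$.

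(a) Suppose every critical bus is a leaf at least three lines from the root, and the leaf resistances lie outside the null set of Lemma~\ref{lem:decode}. Then, as $\eta\to0$,
\[
\epsilon^*(\eta)=\eta^{1/(k+1)+o(1)}.
\]
Here $k=1$ if $|\cB|=1$. We have $k=3$ if $R_{ab}X_{ac}\neq R_{ac}X_{ab}$ for some distinct $a,b,c\in\cB$. In all other cases $k=2$.

(b) Suppose $\cB$ is contained in a lateral that is spaced at this load. Then, for all impedances,
\[
\epsilon^*(\eta)=\eta^{1/(|\cB|+1)+o(1)}.
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:upper}(b) gives both upper bounds.

In case (a), the rank in \eqref{eq:k} at a critical leaf $a$ is one plus the dimension of the span of $\{(R_{ab},X_{ab}):b\in\cB\setminus\{a\}\}$. This is at least $\min\{|\cB|,2\}$, while the rank at a noncritical bus is at most $\min\{|\cB|,2\}$. So $k$ has the stated values and is attained at a critical leaf $a$. The lateral $\{a\}$ is spaced, since the parent and grandparent of $a$ are neither leaves nor the root. It has $k_{\cL}=k$.

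In case (b), $k_{\cL}=|\cB|$. In both cases Theorem~\ref{thm:lower} gives the lower bound.
\end{IEEEproof}

The regularity hypothesis can be met for any nonempty $\cB$. Choose $\bs^\circ$ whose voltages are feasible and at a limit exactly on $\cB$. Take costs with interior minimizers and small multipliers $\bmu^\circ$ of the proper signs on $\cB$. Then let $\cD$ be a small ball around $\bs^\circ-\bx(\bmu^\circ)$.

The constants in Theorem~\ref{thm:exact} depend on the instance, but the exponents do not depend on $N$. Asymptotically, one bit of dispatch accuracy costs two, three, or four bits of voltage resolution in case (a), however many limits bind. In case (b), each further binding limit adds one bit to that cost.

\section{Universal Approximation with Nonlinear Model}
\label{sec:ac}

Alignment relies on linearity. If we do not economize on resolution, a simpler code works for the nonlinear model. It is a memoryless version of the low-order-digit device of \cite{sandell}.

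\begin{theorem}\label{thm:ac}
Consider the model \eqref{eq:ac}, and suppose $\partial v_i/\partial s_j^p\neq0$ on $\cY+\cD$ for all $i,j\in\cN$. For every $\epsilon>0$ there are $\eta_0>0$ and a local policy of the separable form $\phi_i(y,d_i)=\psi_i(y)+\psi_i'(d_i)$ such that the following hold for all $\eta\in[0,\eta_0]$.

(a) Along every trajectory of \eqref{eq:loop} with loads in $\cD$, and for every $t\geqslant2$, there is $\hat{\bd}\in\cD$ with
\[
\|\hat{\bd}-\bd^{t-1}\|\leqslant\epsilon,\qquad\|\bx^t-\bx^*(\hat{\bd})\|\leqslant\epsilon .
\]

(b) Each constant load has a unique equilibrium, and every trajectory equals it from $t=2$ on.

(c) If $\bx^*$ is continuous, the policy can be chosen so that $\|\bx^t-\bx^*(\bd^t)\|\leqslant\gamma+\epsilon$ for all $t\geqslant2$, where $\gamma=\sup_t\|\bx^*(\bd^t)-\bx^*(\bd^{t-1})\|$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ac}.
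\end{IEEEproof}

The sensitivities equal $R_{ij}>0$ at $\bs=0$, so the hypothesis holds at least under light loading. Part (c) is a tracking bound of the kind sought in \cite{liang}. It is relative to the global optimum of the nonconvex problem and needs no approximation hypothesis.

For $\eta>0$, the function $\psi_i$ is evaluated only on $\eta\ZZ$, provided that $y_i^0\in\eta\ZZ$. The function $\psi_i'$ is affine on each square of a grid. The policy therefore agrees with a continuous piecewise affine function, and hence with a ReLU network \cite{arora}, except for loads in an arbitrarily thin neighborhood of the grid lines.

\section{Numerical Example}
\label{sec:example}

The following example can be checked by hand. Take a line of three buses, in units where $R_{ij}=X_{ij}=\min\{i,j\}$, $\vl=v_0-60$, and $\vu=v_0+60$. Let $f_i=p_i^2+q_i^2$ and $\cY_i=[-10,10]^2$. Write $l_j=-(d_j^p+d_j^q)$. When only the lower limit at bus 3 binds, its multiplier $\mu$ satisfies
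\begin{gather*}
14\mu=l_1+2l_2+3l_3-60,\\
p_i^*=q_i^*=i\mu/2,\qquad v_2^*=\vl+l_3-3\mu .
\end{gather*}

Compare $l=(10,10,10)$ and $l=(20,10,16)$, with the same $d_2$. They give $\mu=0$ and $\mu=2$. In both cases $v_2^*=\vl+10$, while $x_2^*$ is $(0,0)$ and $(2,2)$, respectively. Adding $a(-3,0,1)$ with $|a|\leqslant3$ shifts $v_2^*$ by $a$ and leaves $\bx^*$ unchanged. If $\cD$ contains these loads, bus 2 is $(3,2\sqrt2)$-ambiguous. By Theorem~\ref{thm:floor}(c), every policy admitted in \cite{liang} has a worst-case error of at least $0.707$.

Now let each bus round its net injection to $h\ZZ$, with $h\leqslant1$. Let bus 3 add $h\mu/9$ to its active power, where $\mu\in[0,2]\cap h\ZZ$. Then $v_i-v_0\equiv ih\mu/9\pmod h$. The two situations leave remainders $0$ and $4h/9$ at bus 2, and any resolution $\eta<h^2/18$ reveals $\mu$ to all buses. For $h=0.1$, this is about $10^{-5}$ of the permitted voltage drop. Even the most favorable exponent thus demands very precise meters and models.

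\section{Conclusion}
\label{sec:conclusion}

We examined whether accurate local policies for OPF exist. In the presence of an ambiguous bus, continuous policies with a unique equilibrium have an error floor, as do policies of bounded gain. Discontinuous memoryless policies remove the floor, even under nonlinear power flow with nonzero sensitivities, and pay for it in meter resolution. For the linearized model we determined that price, under the conditions of Theorem~\ref{thm:exact}, when limits bind at feeder ends or on one lateral.

The constructions require all meter, load, and model errors to affect the voltage by at most $\eta$. The converse concerns equilibria, so it does not restrict controllers that keep oscillating or have further internal states. The exact exponent remains open for general placements of the critical buses and for the nonlinear model.

\appendices

\section{Proof of Lemma~\ref{lem:grid}}
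\label{app:grid}

We may assume $n\geqslant2$ and $\{0,\pm1\}\subset G$. Put $\vartheta=\delta/(2n)$. Define $W_0=\{0,1\}$ and
\[
W_{t+1}=\Big\{\textstyle\sum_{j=1}^ng_jz_j:\ g_j\in G,\ z_j\in W_t\Big\}.
\]
These sets increase, and $W_t-W_t\subset W_{t+1}$. An element of $W_t$ is a combination of at most $(t+1)^{|G|}$ fixed monomials in the elements of $G$, with integer coefficients of modulus at most $n^t$. So $\log|W_t|$ grows at most polynomially, and some $t$ satisfies $|W_{t+1}|\leqslant|W_t|^{1+\vartheta}$. Fix such a $t$. Put $W=W_t$ and $W'=W_{t+1}$, and let $\kappa$ be the least nonzero modulus in $W'$.

Let $\ell$ be the largest integer with $|W'|^\ell\leqslant\kappa/h$. Then $\ell=O(\log(1/h))$ and $|W|^\ell\geqslant c\,h^{\vartheta-1}$ for a constant $c>0$. Put $H=M+\ell\max_{z\in W}|z|+1$ and $P=\lceil h^{-3\vartheta/2}\rceil$. Draw $\boldsymbol{a}\in[0,1]^\ell$ and $\boldsymbol{b}\in[-H,H]^P$ uniformly and independently. All coordinates have density at most one. By conditioning on all coordinates but one, every nonzero pair $(\boldsymbol{u},\boldsymbol{u}')$ with entries in $W'$ satisfies
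\begin{equation}\label{eq:smallball}
\Pr\big[\,|\boldsymbol{a}^\top\boldsymbol{u}+\boldsymbol{b}^\top\boldsymbol{u}'|\leqslant\rho\,\big]\leqslant2\rho/\kappa,\qquad\rho>0 .
\end{equation}

\emph{Density.} Apply \eqref{eq:smallball} with $\boldsymbol{u}'=0$ and $\rho=h/8$, and sum over at most $\kappa/h$ vectors $\boldsymbol{u}$. With probability at least $3/4$, the numbers $\boldsymbol{a}^\top\boldsymbol{z}$, $\boldsymbol{z}\in W^\ell$, are more than $h/8$ apart. Condition on such an $\boldsymbol{a}$ and fix $\nu$. The intervals of length $h/8$ centered at the points $\nu h-\boldsymbol{a}^\top\boldsymbol{z}$ are disjoint and lie in $[-H,H]$. Each $b_l$ falls in their union with probability
\[
\frac{|W|^\ell h}{16H}\geqslant\frac{c'h^{\vartheta}}{\log(1/h)} .
\]
The probability that some $\nu$ is missed by all $b_l$ is therefore at most
\[
(2M/h+1)\exp\big(-c'h^{-\vartheta/2}/\log(1/h)\big),
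\]
which tends to zero. When no $\nu$ is missed, choose for each $\nu\neq0$ a number $\sigma_\nu=\boldsymbol{a}^\top\boldsymbol{z}+b_l$ within $h/16$ of $\nu h$. Put $\sigma_0=0$.

\emph{Separation.} Every sum $\sum_jg_j\sigma_{\nu_j}$ equals $\boldsymbol{a}^\top\boldsymbol{u}+\boldsymbol{b}^\top\boldsymbol{u}'$ with $\boldsymbol{u}\in(W')^\ell$ and $\boldsymbol{u}'=\sum_{j=1}^ng_je_{l_j}$. Here $e_l$ is a unit vector, and we set $g_j=0$ when $\nu_j=0$. The entries of $\boldsymbol{u}'$ lie in $W_1\subset W'$. There are at most $(\kappa/h)(|G|P)^n$ pairs of this form. By \eqref{eq:smallball}, the probability that some nonzero pair gives a modulus at most $h^{1+\delta}$ is at most
\[
2h^{\delta}(|G|P)^n=O(h^{\delta/4}).
\]
For small $h$, density and separation thus hold together with positive probability. This completes the proof.

\section{Proof of Lemma~\ref{lem:decode} and Theorem~\ref{thm:upper}}
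\label{app:upper}

Constants in this appendix do not depend on $h$ or $\eta$.

\subsection{Proof of Lemma~\ref{lem:decode}}

Fix a bus $i$. By the definition of $\bw$,
\begin{equation}\label{eq:fine}
(\cA\bw(\bmu))_i=z'+2r_iz''+\beta_0z_0+\sum_{a\in\cB_0}\beta_az_a,
\end{equation}
where
\[
z'=\sum_{a\in\cB_1}\tilde R_{ia}\mu_a,\quad z_0=\sum_{a\in\cB_1}X_{ia}\mu_a,\quad z_a=\tilde R_{ia}\mu_a,
\]
and where $z''=\mu_i$ if $i\in\cB_1$ and $z''=0$ otherwise. Collect these coefficients in a vector $\boldsymbol{z}=Z_i\bmu$. The linear map $Z_i$ involves no leaf resistance. Since $\tilde R_{ia}=R_{ia}>0$ for $a\in\cB_0$, it has the same kernel as the map in \eqref{eq:k}. Hence its rank is at most $k$, and $Z_i\bmu$ determines $(\pi_i(\bmu),\mu_i)$.

Let $\mathcal Z$ be the set of vectors $Z_i(\bmu-\bmu')$ with $\bmu,\bmu'$ on the multiplier grid. Each coordinate of the difference of two such vectors is a sum covered by Lemma~\ref{lem:grid}. So distinct points of $\mathcal Z$ are at least $\omega$ apart. The set contains $0$ and lies in a bounded part of a subspace of dimension at most $k$. By comparing volumes, it has at most $(3\rho/\omega)^k$ points of norm at most $\rho$, for each $\rho\geqslant\omega$. Summing over dyadic shells gives
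\begin{equation}\label{eq:shell}
\sum_{\boldsymbol{z}\in\mathcal Z\setminus\{0\}}\|\boldsymbol{z}\|^{-1}\leqslant C\omega^{-k}\log(1/h).
\end{equation}

Draw the weights uniformly from $[1,2]$ and the leaf resistances uniformly from a bounded interval, all independently. For fixed $\boldsymbol{z}\neq0$, the right side of \eqref{eq:fine} has modulus below $\rho$ with probability at most $C\rho/\|\boldsymbol{z}\|$. Indeed, if a random variable has a coefficient of modulus at least a small constant times $\|\boldsymbol{z}\|$, we condition on the other variables. Otherwise the modulus is always at least $\|\boldsymbol{z}\|/2$, and the bound holds with $C=2$.

Take $\rho=\omega^kh^\delta$. By \eqref{eq:shell}, the probability that some bus and some nonzero $\boldsymbol{z}\in\mathcal Z$ give a modulus below $\rho$ is $O(h^\delta\log(1/h))$. This is summable over the powers of $1/2$. By the Borel--Cantelli lemma and Fubini's theorem, almost every vector of leaf resistances admits weights for which this event fails for all small $h$. Only countably many choices of $\cB$, $M$, $\delta$, and the interval are needed, so one null set serves for all.

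Now take two codewords that differ in $(\pi_i,\mu_i)$. If $(\cA\bc)_i\neq(\cA\bc')_i$, these numbers differ by at least $\omega$, by the alignment of the injection grid. The voltages then differ by at least $\omega/2$. Otherwise the voltages differ by
\[
\theta\,|(\cA\bw(\bmu-\bmu'))_i|\geqslant\theta\omega^kh^\delta,
\]
because $Z_i(\bmu-\bmu')\neq0$. Since $\theta$ is a constant multiple of $\omega$, the lemma follows.

We may instead assign all critical buses to $\cB_0$ and use $R$ in place of $\tilde R$. Then $z''=0$, only the weights need to be random, and $Z_i$ has rank $|\cB|$. So the lemma also holds for all impedances with $|\cB|$ in place of $k$. The proof below applies to both versions.

\subsection{Proof of Theorem~\ref{thm:upper}}

Suppose for now that $h$ is small, $\eta\leqslant h$, and
\begin{equation}\label{eq:eta}
2\eta<c\,h^{k+1+(k+2)\delta}.
\end{equation}
Whatever the readings are, P3) makes $\bx^t+\bd^t$ the injection of a codeword $(\bc^t,\bmu^t)$ for every $t\geqslant1$. By Lemma~\ref{lem:decode}, each bus recovers $(\pi_i(\bmu^t),\mu_i^t)$ from $y_i^t$. Therefore
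\begin{equation}\label{eq:resp}
\bx^{t+1}=\bx(\bmu^t)+O(h),\qquad t\geqslant1 .
\end{equation}
Each nonzero entry of $\bmu^{t+1}-\bmu^t$ has modulus in $[h/2,3h/2]$, and $\bx(\cdot)$ is $(\Lambda/m)$-Lipschitz. Write $\tilde{\bv}^t=\bv(\bx(\bmu^t)+\bd^t)$. It follows that
\[
|y_i^t-\tilde v_i^t|\leqslant C_1h,\qquad t\geqslant2,
\]
with $C_1$ independent of $\tau$. Set $\tau=(C_1+\Lambda^2/m+1)h$ and $\tau'=\tau+C_1h$.

\emph{Steps at which a multiplier moves.} Consider the dual function
\begin{align*}
\Psi(\bmu,\bd)={}&\min_{\bx\in\cY}\big\{f(\bx)-\bmu^\top\bv(\bx+\bd)\big\}\\
&+\sum_{a\in\cB}\min\{\vl\mu_a,\vu\mu_a\}.
\end{align*}
The first term has gradient $-\bv(\bx(\bmu)+\bd)$, which is $(\Lambda^2/m)$-Lipschitz. No move crosses zero, because zero is a grid point. So the $a$th summand has slope $v^+(\mu_a^t)$ along an upward move and $v^-(\mu_a^t)$ along a downward move. Put $\Delta_a=|\mu_a^{t+1}-\mu_a^t|$. For $t\geqslant2$, P2) gives
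\begin{align*}
&\Psi(\bmu^{t+1},\bd^t)-\Psi(\bmu^t,\bd^t)\\
&\qquad\geqslant\sum_a\Delta_a\Big(\tau-C_1h-\frac{\Lambda^2}{2m}\Delta_a\Big)\geqslant h\sum_a\Delta_a .
\end{align*}
The right side is at least $h^2/2$ if any multiplier moves. For $\|\bmu\|_\infty\leqslant M+1$ and $\bd\in\cD$, the function $\Psi$ is bounded and Lipschitz in $\bd$. Telescoping shows that the number of steps $t\leqslant T$ with a move is at most
\begin{equation}\label{eq:moves}
Ch^{-2}\Big(1+\sum_{t=1}^T\|\bd^{t+1}-\bd^t\|\Big).
\end{equation}

\emph{Steps at which no multiplier moves.} Let $t\geqslant2$ be such a step, and drop the superscript $t$. A move toward zero is always available. So $\mu_a>0$ implies $\tilde v_a\leqslant\vl+\tau'$, and $\mu_a<0$ implies $\tilde v_a\geqslant\vu-\tau'$. With $\bar{\bx}$ from Assumption~\ref{ass:slater}, the minimizing property of $\bx(\bmu)$ gives
\[
(\zeta-\tau')\|\bmu\|_1\leqslant\bmu^\top\big(\bv(\bar{\bx}+\bd)-\tilde{\bv}\big)\leqslant f(\bar{\bx})-f(\bx(\bmu)).
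\]
For small $h$ we have $\tau'\leqslant\zeta/2$, and hence $\|\bmu\|_1\leqslant M-1$. Thus both moves were available at every critical bus, and neither was made. It follows that
\begin{align*}
|\tilde v_a-\vl|\leqslant\tau'\quad&\text{if }\mu_a>0,\\
|\tilde v_a-\vu|\leqslant\tau'\quad&\text{if }\mu_a<0,\\
\vl-\tau'\leqslant\tilde v_a\leqslant\vu+\tau'\quad&\text{if }\mu_a=0,\ a\in\cB.
\end{align*}

Consider \eqref{eq:opf} with the limits outside $\cB$ deleted. Its solution is still $\bx^*(\bd)$, since the problem is convex and the deleted limits are slack. By \eqref{eq:kkt}, $\bx(\bmu)$ solves the same problem after the voltage interval of each critical bus is shifted by at most $\tau'$.

We use the following result \cite{yen}. For a fixed matrix $F$, the projection $\Pi_{\boldsymbol{b}}(\boldsymbol{z})$ onto $\{\bx:F\bx\leqslant\boldsymbol{b}\}$ is Lipschitz in $\boldsymbol{b}$, uniformly in $\boldsymbol{z}$, over all $\boldsymbol{b}$ for which the polyhedron is nonempty. Each of our two solutions is the fixed point of a map $\bx\mapsto\Pi_{\boldsymbol{b}}(\bx-m\xi^{-2}\nabla f(\bx))$. This map is a contraction of $\cY$ with factor $(1-m^2/\xi^2)^{1/2}$. The two fixed points are therefore $O(\tau')$ apart. With \eqref{eq:resp}, we obtain
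\begin{equation}\label{eq:good}
\|\bx^{t+1}-\bx^*(\bd^t)\|\leqslant C_2h .
\end{equation}

\emph{Choice of parameters.} Choose $\delta$ with $\lambda(k+1+(k+2)\delta)<1$. Let $h$ be the largest power of $1/2$ with $C_2h\leqslant\epsilon=\eta^\lambda$. Then $\eta\leqslant h$ and \eqref{eq:eta} hold for small $\eta$. Part (a) follows from \eqref{eq:moves} and \eqref{eq:good}.

For a constant load, \eqref{eq:moves} shows that $\bmu^t$ is eventually constant. By P3), so is $\bx^t$, and its final value is an equilibrium. Conversely, any equilibrium with its readings repeated is a constant trajectory. By (a), it is within $\epsilon$ of $\bx^*(\bd)$. This completes the proof.

\section{Proof of Lemma~\ref{lem:amb} and Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\bx^\circ$, $\bs^\circ$, $\bv^\circ$, and $\bmu^\circ$ be the optimal quantities at the regular load. We construct loads from their solutions. Suppose that $\bmu\in\RR^{\cB^\circ}$ is near $\bmu^\circ$, that $\bs$ is near $\bs^\circ$, and that $v_a(\bs)=v_a^\circ$ for all $a\in\cB^\circ$. Then $\bs-\bx(\bmu)\in\cD$, and \eqref{eq:kkt} gives
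\begin{equation}\label{eq:inverse}
\bx^*\big(\bs-\bx(\bmu)\big)=\bx(\bmu).
\end{equation}
Moreover, $\bx(\bmu)$ is interior to $\cY$, so $\nabla f_j(x_j(\bmu))=\pi_j(\bmu)$. For two such multipliers, smoothness gives
\begin{equation}\label{eq:sep}
\|x_j(\bmu)-x_j(\bmu')\|\geqslant\|\pi_j(\bmu-\bmu')\|/\xi .
\end{equation}

For a bus $j$ with $j^-\neq0$ and for $z\in\RR^2$, define the injection vector
\[
E_jz=\big(-2r_jz^pR^{-1}e_{j^-},\ -2\chi_jz^qX^{-1}e_{j^-}\big).
\]
Since $R^{-1}$ and $X^{-1}$ are Laplacians, it has three properties:

\textit{E1).} Its component at bus $j$ is $z$.

\textit{E2).} It vanishes at all proper descendants of $j$.

\textit{E3).} The voltage change $\cA E_jz$ is a multiple of $e_{j^-}$.

\subsection{Proof of Lemma~\ref{lem:amb}}

Let $\boldsymbol{g}=(R^{-1}e_i,\boldsymbol{0})$ and $\boldsymbol{g}'=\boldsymbol{g}-E_ig_i$. Then $g'_i=0$, and $\cA\boldsymbol{g}'$ is $e_i$ plus a multiple of $e_{i^-}$. For small $|a|$ and for $\bmu$ near $\bmu^\circ$, consider the load
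\[
\bs^\circ+a\boldsymbol{g}'+E_i\big(x_i(\bmu)-x_i^\circ\big)-\bx(\bmu).
\]
Its $i$th component is $d_i^\circ$. By \eqref{eq:inverse}, its optimizer is $\bx(\bmu)$, and its optimal voltage at bus $i$ is $v_i^\circ+a$. Use $\bmu^\circ$ for the first path. For the second, change one entry $\mu_b^\circ$, $b\in\cB^\circ$, slightly. Since $R_{ib}>0$, \eqref{eq:sep} gives $\Delta>0$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a fooling set, in the sense of communication complexity \cite{kn}. Write $k$ for $k_{\cL}$ and $j_T$ for the parent of $j_{T-1}$. Fix $\epsilon>0$. Since the lateral is unbranched, for $0\leqslant u<T$ we have
\begin{align}
v_{j_{u+1}}&=v_{j_u}-2\textstyle\sum_{l\leqslant u}\big(r_{j_u}s^p_{j_l}+\chi_{j_u}s^q_{j_l}\big),\label{eq:vsweep}\\
\pi_{j_{u+1}}&=\pi_{j_u}-2(r_{j_u},\chi_{j_u})\textstyle\sum_{l\leqslant u}\mu_{j_l}.\label{eq:psweep}
\end{align}

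\emph{A family of loads.} Let $J=\{j_0\}\cup\{a^-:a\in\cL\cap\cB^\circ\}$. For $\bmu\in\RR^{\cB^\circ}$ near $\bmu^\circ$, define
\begin{equation}\label{eq:family}
\bd(\bmu)=\bs^\circ+\sum_{j\in J}E_j\big(x_j(\bmu)-x_j^\circ\big)-\bx(\bmu).
\end{equation}
The spacing condition says that $j^-\in\cN\setminus\cB^\circ$ for all $j\in J$. By E3) and \eqref{eq:inverse}, $\bx^*(\bd(\bmu))=\bx(\bmu)$. Also $v^*_{j_0}(\bd(\bmu))=v^\circ_{j_0}$, because the leaf $j_0$ is not a parent.

Let $K$ be the linear map that defines $k_{\cL}$, with its coordinates in the order written there. Choose $\boldsymbol{u}_1,\dots,\boldsymbol{u}_k$ so that the vectors $K\boldsymbol{u}_l$ are in echelon form. That is, their first nonzero entries equal one and occupy strictly increasing positions. Put $c_0=\min\{1,2\min_jr_j\}/\xi$ and $\rho=3\epsilon/c_0$. Let $\mathcal M$ consist of the points
\[
\bmu^\circ+\rho\sum_{l=1}^kn_l\boldsymbol{u}_l,\qquad n_l\in\ZZ,\quad0\leqslant\rho n_l\leqslant\rho_0,
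\]
where the constant $\rho_0>0$ is small enough for \eqref{eq:inverse} and \eqref{eq:sep} to apply. Then
\begin{equation}\label{eq:many}
|\mathcal M|\geqslant(c_1/\epsilon)^k,\qquad c_1=\rho_0c_0/3 .
\end{equation}

\emph{Claim.} For distinct $\bmu,\bmu'\in\mathcal M$ there is $t\leqslant T$ such that $\bd(\bmu)$ and $\bd(\bmu')$ agree at $j_0,\dots,j_t$, while
\[
\|x_{j_t}(\bmu)-x_{j_t}(\bmu')\|\geqslant3\epsilon .
\]

To prove it, note that the first nonzero entry of $K(\bmu-\bmu')$ has modulus at least $\rho$. If it is an entry of $\pi_{j_0}$, take $t=0$. Otherwise it is the multiplier of a bus $j_{t-1}\in\cL\cap\cB^\circ$. In that case \eqref{eq:psweep} shows that the two prices agree at $j_0,\dots,j_{t-1}$ and differ at $j_t$ by at least $2r_{j_{t-1}}\rho$.

In both cases $j_t\in J$, and the responses agree at $j_0,\dots,j_{t-1}$. By \eqref{eq:sep}, they differ at $j_t$ by at least $c_0\rho=3\epsilon$. Now subtract the two instances of \eqref{eq:family}. Only the terms $E_{j_u}$ with $u\geqslant t$ remain in the sum. By E2), they all vanish at $j_0,\dots,j_{t-1}$, and those with $u>t$ also vanish at $j_t$. By E1), the term $E_{j_t}$ cancels the difference of the responses at $j_t$. This proves the claim.

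\emph{Counting equilibria.} Call $\bmu\in\mathcal M$ good if $\bd(\bmu)$ has an equilibrium within $\epsilon$ of $\bx(\bmu)$. For each good $\bmu$, fix such an equilibrium and its readings. Its \emph{signature} consists of $\lfloor v_{j_0}/\eta\rfloor$ and the residues of $y_{j_0}/\eta,\dots,y_{j_T}/\eta$ modulo $3$. Since $|v_{j_0}-v^\circ_{j_0}|\leqslant\Lambda\epsilon$, the number of signatures is at most
\begin{equation}\label{eq:few}
3^{T+1}(2\Lambda\epsilon/\eta+2).
\end{equation}

Suppose two distinct good multipliers have the same signature, and take $t$ from the claim. We show by induction on $u\leqslant t$ that the two equilibria have the same control at $j_u$. Assume this for all smaller indices. The net injections then agree at $j_0,\dots,j_{u-1}$, so \eqref{eq:vsweep} gives
\[
|v_{j_u}-v'_{j_u}|=|v_{j_0}-v'_{j_0}|<\eta .
\]
The readings at $j_u$ thus differ by less than $3\eta$. Having the same residue, they are equal. The loads at $j_u$ are also equal, so $\phi_{j_u}$ returns the same control.

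At $u=t$, one control is within $\epsilon$ of two points that are at least $3\epsilon$ apart, which is impossible. Hence \eqref{eq:few} bounds the number of good multipliers.

Take $\epsilon=c\,\eta^{1/(k+1)}$ with $\eta\leqslant1$. The ratio of \eqref{eq:few} to the bound \eqref{eq:many} is at most $3^{T+1}(2\Lambda c+2)(c/c_1)^k$. This is below $1/2$ for small $c$. So more than half of $\mathcal M$ is not good, which proves the first statement.

\emph{Quadratic costs.} The optimizer is continuous in the load, by the result of \cite{yen} used in Appendix~\ref{app:upper}. Near $\bd^\circ$, so is its multiplier $R^{-1}\nabla_{\boldsymbol{p}}f(\bx^*)$. Hence every load in a small ball $U$ around $\bd^\circ$ is regular with the same $\cB^\circ$, and the construction applies at it with common constants.

For quadratic costs, $\bx(\bmu)$ is affine near $\bmu^\circ$. The loads \eqref{eq:family} are then translates of the base load by $|\mathcal M|$ vectors that do not depend on the base load. Let $S$ be any measurable set containing all loads that have no $\epsilon$-accurate equilibrium. For each base load in $U$, at least half of the translates lie in $S$. Integrating over $U$ gives $|\mathcal M|\operatorname{vol}(S)\geqslant|\mathcal M|\operatorname{vol}(U)/2$. Decreasing $c$ if necessary completes the proof.

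\section{Proof of Theorem~\ref{thm:ac}}
\label{app:ac}

Partition $\RR^2$ into squares of small side $h$, and let $\kappa(d)$ be the center of the square containing $d$. Let $S_j$ be a finite $h$-net of the box $\cY_j$ shrunk by $2h$ on each side. A \emph{word} is a tuple $(\kappa_j,z_j)_{j\in\cN}$ in which $z_j\in S_j$ and $(\kappa_j)_j=(\kappa(d_j))_j$ for some $\bd\in\cD$. There are finitely many words. For each tuple of centers that occurs, fix one load $\hat{\bd}\in\cD$ with these centers.

Draw independent variables $a_{j,\kappa}$ and $b_{j,z}$ uniformly from $[0,h/4]$. Assign to each word the net injection
\begin{equation}\label{eq:word}
s_j=\kappa_j+z_j+(a_{j,\kappa_j}+b_{j,z_j},\,0).
\end{equation}
If $\kappa(d_j)=\kappa_j$, then $\|s_j-d_j-z_j\|_\infty\leqslant h$, so $s_j-d_j\in\cY_j$. In particular, $\bs\in\cY+\cD$.

Consider a bus $i$ and two distinct words with injections $\bs$ and $\bs'$. Some random variable occurs in $\bs$ and not in $\bs'$. By the sensitivity hypothesis, $v_i(\bs)-v_i(\bs')$ is strictly monotone in that variable. It is therefore nonzero with probability one. Fix an outcome for which all these finitely many differences are nonzero, and let $\eta_0$ be one third of their least modulus.

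Given $y$, bus $i$ finds a word whose voltage at bus $i$ is nearest to $y$, and takes its load $\hat{\bd}$. Let $z_i(y)$ be a point of $S_i$ nearest to $x_i^*(\hat{\bd})$. Ties are broken by fixed rules. Define
\begin{align*}
\psi_i(y)&=z_i(y)+(b_{i,z_i(y)},0),\\
\psi_i'(d)&=\kappa(d)+(a_{i,\kappa(d)},0)-d .
\end{align*}
Then $\phi_i=\psi_i+\psi_i'$ takes values in $\cY_i$.

For every $t\geqslant1$, the net injection has the form \eqref{eq:word} for a word whose centers are those of $\bd^t$. Since $\eta\leqslant\eta_0$, every bus identifies this word from $y_i^t$. Hence $\bx^{t+1}$ is within $O(h)$ of $\bx^*(\hat{\bd})$, where $\hat{\bd}$ is within $O(h)$ of $\bd^t$. Taking $h$ small proves (a).

For a constant load, $\bx^{t+1}$ with $t\geqslant1$ depends on that load alone. It is thus an equilibrium. Every equilibrium gives a constant trajectory and so coincides with it. This proves (b).

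If $\bx^*$ is continuous, it is uniformly continuous on $\cD$. A smaller $h$ then gives $\|\bx^t-\bx^*(\bd^{t-1})\|\leqslant\epsilon$ for $t\geqslant2$, and (c) follows from the triangle inequality. This completes the proof.

\begin{thebibliography}{99}

\bibitem{pursuit}
E.~Dall'Anese and A.~Simonetto, ``Optimal power flow pursuit,'' \emph{IEEE Trans. Smart Grid}, vol.~9, no.~2, 2018.

\bibitem{dobbe}
R.~Dobbe, O.~Sondermeijer, D.~Fridovich-Keil, D.~Arnold, D.~Callaway, and C.~Tomlin, ``Towards distributed energy services: Decentralizing optimal power flow with machine learning,'' arXiv:1806.06790, 2018.

\bibitem{karagiannopoulos}
S.~Karagiannopoulos, P.~Aristidou, and G.~Hug, ``Data-driven local control design for active distribution grids using off-line optimal power flow and machine learning techniques,'' \emph{IEEE Trans. Smart Grid}, vol.~10, no.~6, 2019.

\bibitem{yuan}
Z.~Yuan, G.~Cavraro, M.~K. Singh, and J.~Cort\'es, ``Learning provably stable local Volt/Var controllers for efficient network operation,'' arXiv:2209.12956, 2022.

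\bibitem{liang}
H.~Liang, Y.~Huang, and C.~Zhao, ``A data-driven real-time optimal power flow algorithm using local feedback,'' arXiv:2502.15306, 2025.

\bibitem{zhou}
X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen, and S.~H. Low, ``Reverse and forward engineering of local voltage control in distribution networks,'' arXiv:1801.02015, 2018.

\bibitem{zhu}
H.~Zhu and H.~J. Liu, ``Fast local voltage control under limited reactive power: Optimality and stability analysis,'' arXiv:1510.07013, 2015.

\bibitem{bolognani}
S.~Bolognani, R.~Carli, G.~Cavraro, and S.~Zampieri, ``On the need for communication for voltage regulation of power distribution grids,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~3, pp.~1111--1123, 2019.

\bibitem{wang}
W.~Wang, Z.~He, G.~Belgioioso, S.~Bolognani, and F.~D\"orfler, ``Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality,'' arXiv:2311.09408, 2023.

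\bibitem{witsenhausen}
H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, no.~1, 1968.

\bibitem{mitter}
S.~Mitter and A.~Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999.

\bibitem{sandell}
N.~R. Sandell and M.~Athans, ``Solution of some nonclassical LQG stochastic decision problems,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~2, 1974.

\bibitem{mount}
K.~Mount and S.~Reiter, ``The informational size of message spaces,'' \emph{J. Econ. Theory}, vol.~8, no.~2, 1974.

\bibitem{powertalk}
M.~Angjelichinoski, \v{C}.~Stefanovi\'c, P.~Popovski, H.~Liu, P.~C. Loh, and F.~Blaabjerg, ``Multiuser communication through power talk in DC microgrids,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~7, 2016.

\bibitem{baran}
M.~E. Baran and F.~F. Wu, ``Optimal capacitor placement on radial distribution systems,'' \emph{IEEE Trans. Power Del.}, vol.~4, no.~1, 1989.

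\bibitem{motahari}
A.~S. Motahari, S.~Oveis Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282, 2009.

\bibitem{nazer}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

\bibitem{niesen}
U.~Niesen and P.~Whiting, ``The degrees of freedom of compute-and-forward,'' arXiv:1101.2182, 2011.

\bibitem{rogers}
C.~A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol.~4, 1957.

\bibitem{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{Proc. ICLR}, 2018.

\bibitem{yen}
N.~D. Yen, ``Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint,'' \emph{Math. Oper. Res.}, vol.~20, no.~3, 1995.

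\bibitem{kn}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge Univ. Press, 1997.

\end{thebibliography}

\end{document}
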